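# Sharp Dimension Thresholds for Underestimating Representational Similarity with Limited Neurons

Claude

*Autonomous unpublished manuscript*

## Abstract

Similarity scores computed from a sample of neurons are widely expected to fall short of their population values. We ask when this holds in expectation for every candidate model and every sample size. For noiseless responses to fixed stimuli, we find the smallest population participation ratio $D$ that guarantees it. When neurons are sampled by Gaussian projection, the threshold is exactly 5 for Centered Kernel Alignment (CKA) and exactly 4 for Procrustes similarity. For $D\ge5$, the expected CKA from $N$ such neurons is at most $\sqrt{N/(N+D-5)}$ times the population value. When unit-norm neurons are drawn uniformly from an otherwise arbitrary population, the CKA threshold is exactly 9, and for $D\ge9$ an additional neuron never lowers the expected score. Below each threshold, sampling can inflate similarity. Finally, we determine all continuous, scale- and rotation-invariant similarity measures that Gaussian projection leaves unbiased.

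## 1 Introduction

A comparison between a brain area and a computational model rests on the few neurons that an experiment happens to record. Kang, Canatar and Chung [1] studied the resulting distortion with random matrix theory. They concluded that limited sampling systematically lowers similarity, because sample eigenvectors spread away from their population counterparts. If the bias always has this sign, a measured score is conservative on average, whichever model is being tested.

A second effect works in the opposite direction. Similarity scores divide by a norm of the sample Gram matrix. This norm is random, and its fluctuations raise the mean of its reciprocal. For a fixed population both effects are of order $1/N$, so neither can be neglected. *For which populations is underestimation guaranteed?*

We answer this at finite sample size, with no assumption on the shape of the spectrum beyond its participation ratio. We treat the Gaussian projection model of [1] first, and then the literal subsampling of neurons.

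### 1.1 Contributions

- **CKA under Gaussian projection:** Underestimation is guaranteed when $D\ge5$. We give two-sided bounds on the attenuation that hold for all models at once (Theorem 1).
- **CKA under subsampling:** For unit-norm neurons with $D\ge9$, the expected CKA is nondecreasing in the number of neurons, from one neuron to the whole population (Theorem 2).
- **Other measures under Gaussian projection:** The threshold for Procrustes similarity is 4 (Theorem 3). A continuous, scale- and rotation-invariant measure is unbiased exactly when it averages a function of the squared correlation between two random neurons (Theorem 4).

None of the constants 5, 9 and 4 can be lowered.

### 1.2 Related Works

Kang et al. [1] predict sample CKA and CCA in the limit of many neurons and stimuli. They support underestimation with these predictions and with experiments.

The closest statement to ours is due to Chun et al. [2]. For variance-normalized neurons and a stimulus-corrected estimator, they neglect the fluctuations of the numerator and denominator of CKA. This gives the approximate attenuation factor $(1+(D-1)/N)^{-1/2}$, which suggests underestimation for every $D>1$. We keep the fluctuations due to neuron sampling and show that they can reverse the sign. We also prove finite-sample inequalities where they cannot.

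Other work concerns the size of the error or its removal. Chun et al. [3] compute the leading bias of the sample participation ratio. Pospisil et al. [4] study shape distances with limited stimuli. Xiong et al. [5] show that CKA has no unbiased estimator in a general sampling model, and give variance bounds for an unnormalized alternative. We know of no earlier theorem that fixes the sign of the neuron-sampling bias of CKA for all models and sample sizes.

Two classical ideas enter our proofs: Satterthwaite's two-moment approximation [6], used here as a one-sided inequality, and Furstenberg's boundary representation of harmonic functions [7], of which Theorem 4 is an elementary analogue.

## 2 Notation & Problem Setup

The stimuli are fixed, and we identify the space of centered response vectors with $\mathbb R^P$. For symmetric matrices, $\langle A,B\rangle=\operatorname{Tr}AB$, and $\|A\|$ is the Frobenius norm. The population Gram matrix $\Sigma$ and the model Gram matrix $B$ are nonzero and positive semidefinite. The eigenvalues of $\Sigma$ are $\lambda_j$, and its participation ratio is

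$$D=(\operatorname{Tr}\Sigma)^2/\|\Sigma\|^2 .$$

Recorded neurons $x_1,\dots,x_N\in\mathbb R^P$ give the sample Gram matrix $S_N=\frac1N\sum_i x_ix_i^\top$. We consider two ways of obtaining them.

1. *Gaussian projection*, as in [1]. The $x_i$ are independent $\mathcal N(0,\Sigma)$ vectors.
2. *Subsampling.* The population consists of $n$ unit vectors, as after z-scoring, and $\Sigma$ is the average of their outer products. We draw $N\le n$ of them uniformly without replacement.

### 2.1 Representational Similarity Measures

**CKA** [8] is

$$\mathrm{CKA}(\Sigma,B)=\frac{\langle\Sigma,B\rangle}{\|\Sigma\|\,\|B\|}.$$

**Procrustes similarity**, the cosine of the Procrustes angle, equals the normalized Bures similarity [9]:

$$\mathrm{NBS}(\Sigma,B)=\frac{\operatorname{Tr}(B^{1/2}\Sigma B^{1/2})^{1/2}}{\sqrt{\operatorname{Tr}\Sigma\,\operatorname{Tr}B}}.$$

**SVCCA** with $k$ components, in the form used in [1], is $\frac1k$ times the inner product of the projectors onto the two leading $k$-dimensional eigenspaces.

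## 3 Theoretical Background

The delta method displays the two competing effects. Suppose the neurons are independent copies of an almost surely nonzero vector $x$ with moments of all orders, scaled so that $\Sigma=\mathbb E\,xx^\top$ has norm 1. Put $\Xi=xx^\top-\Sigma$ and $\xi=\langle\Xi,\Sigma\rangle$. Then (Appendix B)

$$\mathbb E\frac{S_N}{\|S_N\|}=\Sigma+\frac1N\left(\frac{3\,\mathbb E\xi^2-\mathbb E\|\Xi\|^2}{2}\,\Sigma-\mathbb E[\xi\,\Xi]\right)+O(N^{-3/2}).\tag{1}$$

In the coefficient of $\Sigma$, noise orthogonal to $\Sigma$ lowers the score and noise along $\Sigma$ raises it. Under Gaussian projection, (1) multiplies the $j$-th eigencomponent by

$$1+\frac{6\sum_i\lambda_i^4-D-1-4\lambda_j^2}{2N}+O(N^{-3/2}).\tag{2}$$

The numerator is at most $5-D$. The expansion says nothing about small $N$, and near $D=5$ its leading term can be arbitrarily small. Our main result removes both restrictions.

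**Theorem 1 (Main result).** *Under Gaussian projection, suppose that $D\ge5$ or $N\ge5$. Then for every model $B$,*

$$\sqrt{\frac{N}{N+D+5+4(1+\sqrt D)/N}}\;\mathrm{CKA}(\Sigma,B)\;\le\;\mathbb E\,\mathrm{CKA}(S_N,B)\;\le\;\sqrt{\frac{N}{N+D-5}}\;\mathrm{CKA}(\Sigma,B).\tag{3}$$

*In particular, if $D\ge5$, the expected CKA never exceeds the population CKA.*

*The constant in the upper bound is optimal. For every $D>1$ and $c<5$, there are a population with participation ratio $D$ and a model for which the bound with $N+D-c$ in place of $N+D-5$ fails for all large $N$. Thus overestimation occurs at every $D\in(1,5)$.*

The proof is in Appendices A and B. Three comments help in reading (3).

– The bounds do not involve the number of stimuli. They cover $N=1$, $N<P$ and singular populations.

– If both systems are sampled independently and each meets the hypothesis, we can condition on one sample and apply (3) to the other. The two factors multiply.

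– For $D<5\le N$, the upper bound limits how large the overestimation can be.

## 4 Applying the Theory to Other Sampling Schemes and Measures

### 4.1 Does Every Additional Neuron Help?

Real neurons need not resemble Gaussian mixtures of the population. They may be sparse, clustered or duplicated. Once their norms are equal, a condition on $D$ again suffices, and the conclusion is stronger.

**Theorem 2.** *For subsampling of $n$ unit-norm neurons with $D\ge9$, and every model $B$,*

$$\mathbb E\,\mathrm{CKA}(S_1,B)\le\mathbb E\,\mathrm{CKA}(S_2,B)\le\dots\le\mathbb E\,\mathrm{CKA}(S_n,B)=\mathrm{CKA}(\Sigma,B).$$

*For independent draws from any distribution on the unit sphere with $D\ge9$, the expected CKA is likewise nondecreasing in $N$, and it converges to the population value.*

*For every $D_0<9$, there are a finite unit-norm population with $D>D_0$, a sample size and a model for which subsampling strictly overestimates CKA in expectation.*

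Monotonicity is proved in Appendix C and optimality in Appendix B. In the extremal populations, just over one third of the neurons share a tuning curve, and the rest are spread over many orthogonal directions.

### 4.2 Procrustes Similarity and SVCCA

**Theorem 3.** *Under Gaussian projection with $D\ge4$, for every $N\ge1$ and every model $B$,*

$$\mathbb E\,\mathrm{NBS}(S_N,B)\le\mathrm{NBS}(\Sigma,B).$$

*For $N\ge2$, it suffices that $D\ge3+\frac{3}{2N}$. For every $D_0<4$, the inequality fails at $N=1$ for some model and some population with $D>D_0$.*

The proof, in Appendix D, also shows that the inequality holds with no condition on $D$ for subsampling of unit-norm neurons.

SVCCA has no such threshold under Gaussian projection. Take any positive definite $\Sigma$ with distinct eigenvalues, $P\ge2k$ and $N\ge k$. Let the model's leading subspace be spanned by population eigenvectors $k+1,\dots,2k$. The population score is zero. The sample score is almost surely positive, because the leading sample subspace has a density with respect to the uniform measure.

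### 4.3 Which Measures Have No Sampling Bias?

Call $f(\Sigma,B)$ *admissible* if it is continuous on all pairs of nonzero positive semidefinite matrices, unchanged by rescaling either argument, and unchanged by a common orthogonal change of basis. CKA and NBS are admissible.

**Theorem 4.** *Let $P\ge2$ and let $f$ be admissible. Under Gaussian projection, the following are equivalent.*

1. *For some $N\ge1$, we have $\mathbb Ef(S_N,B)=f(\Sigma,B)$ and $\mathbb Ef(B,S_N)=f(B,\Sigma)$ for all $\Sigma,B$.*
2. *These identities hold for every $N\ge1$.*
3. *There is a continuous function $\varphi$ on $[0,1]$ such that, for independent $x\sim\mathcal N(0,\Sigma)$ and $y\sim\mathcal N(0,B)$,*

$$f(\Sigma,B)=\mathbb E\,\varphi\!\left(\frac{(x\cdot y)^2}{|x|^2|y|^2}\right).$$

The proof is in Appendix E. For $\varphi(c)=c$ we obtain $\langle\Phi(\Sigma),\Phi(B)\rangle$, where $\Phi(\Sigma)=\mathbb E[xx^\top/|x|^2]$ is the spatial sign covariance [10]. When the model is fully observed, one may use the score

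$$\langle\Phi(S_N),\Phi(B)\rangle/\|\Phi(B)\|.$$

Its mean does not depend on $N$. By Cauchy–Schwarz, that mean is maximized by the true model $B=\Sigma$.

## 5 Examples

### 5.1 Power-Law Spectra

Consider Gaussian projection with $\lambda_j=j^{-s}$ for $1\le j\le P$. The participation ratio decreases with $s>0$.

If $s\le3/2$ and $P\ge200$, then

$$D\ge\big(\zeta(3/2)-2/\sqrt P\big)^2/\zeta(3)>5.$$

CKA is therefore underestimated for all models and sample sizes. This covers the setting $s=1.2$, $P=200$ used in [1].

If $s\ge7/4$, write $p_k=\sum_i\lambda_i^k$. For $j\ge3$,

$$p_2(p_1^2+p_2+4\lambda_j^2)\le1.13\,(1.97^2+1.13+0.09)<6\le6p_4 .$$

After normalization, this says that the numerator in (2) is positive. Every model orthogonal to the first two population eigenvectors is then *overestimated* for all large $N$.

### 5.2 Model Rankings

Kang et al. [1] show that sampling can reverse an SVCCA ranking. For CKA, under the hypotheses of Theorem 1, two expected scores keep their population order whenever the ratio of the population scores exceeds

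$$\left(1+\frac{10+4(1+\sqrt D)/N}{N+D-5}\right)^{1/2}.$$

With $N=100$ and $D=9$, a margin of 5% is enough.

## 6 Conclusion and Outlook

Underestimation becomes a theorem once the population has a few effective dimensions. The optimal conditions are:

| | Gaussian projection | Subsampling of unit-norm neurons |
|---|---|---|
| CKA | $D\ge5$ | $D\ge9$ |
| Procrustes | $D\ge4$ | no condition |

**Future Directions.** We do not know whether expected CKA is monotone in $N$ under Gaussian projection with $D\ge5$. It would also be useful to treat neurons whose norms vary within a bounded range.

## 7 Limitations

The results concern expectations, so an individual recording can err in either direction. They do not cover trial noise, stimulus sampling or debiased estimators. The thresholds are optimal over all populations and all numbers of stimuli, and a particular population below a threshold may still be underestimated. We make no optimality claim for the lower bound in (3).

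## A Detailed Derivation of the Main Result

Here and in Appendix C we use Chebyshev's association inequality: two functions of one real random variable have nonnegative covariance if they are monotone in the same direction, and nonpositive covariance if they are monotone in opposite directions.

### A.1 A comparison with one chi-squared variable

**Lemma 5.** *Let $R_j$ be independent copies of $\chi^2_N/N$, and let $w_j\ge0$, not all zero. If $0<\nu\le N(\sum_j w_j)^2/\sum_j w_j^2$, then for every $a>0$,*

$$\mathbb E\Big(\sum_jw_jR_j\Big)^{-a}\le\Big(\sum_jw_j\Big)^{-a}\,\mathbb E(\chi^2_\nu/\nu)^{-a}.$$

*Proof.* Assume $\sum_j w_j=1$. The function $\psi(x)=\log(1+x)/x=\int_0^1(1+ux)^{-1}du$ is convex and decreasing. By Jensen's inequality,

$$-\log\mathbb Ee^{-t\sum_j w_jR_j}=t\sum_jw_j\,\psi(2tw_j/N)\ge t\,\psi(2t/\nu)=-\log\mathbb Ee^{-t\chi^2_\nu/\nu}.$$

Integrate the two Laplace transforms against $t^{a-1}dt/\Gamma(a)$. ∎

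### A.2 Reduction to a negative moment, and the lower bound

Take $\Sigma$ diagonal with $\sum_j\lambda_j^2=1$, so that $\sum_j\lambda_j=\sqrt D$. Write $S=S_N$. Then $S_{ij}=\sqrt{\lambda_i\lambda_j}\,z_i\cdot z_j/N$ for independent standard Gaussian vectors $z_j\in\mathbb R^N$.

Decompose $z_j=\sqrt{NR_j}\,\theta_j$. The radii $R_j\sim\chi^2_N/N$ and the uniform unit vectors $\theta_j$ are all independent, and

$$\|S\|^2=\sum_{i,j}\lambda_i\lambda_jR_iR_j(\theta_i\cdot\theta_j)^2=\Big\|\sum_j\lambda_jR_j\theta_j\theta_j^\top\Big\|^2.\tag{S1}$$

The symmetries $z_j\mapsto-z_j$ show that $\mathbb E[S/\|S\|]$ is diagonal. Hence

$$\mathbb E\,\mathrm{CKA}(S,B)=\sum_jg_j\frac{\lambda_jB_{jj}}{\|B\|},\qquad g_j=\mathbb E\frac{R_j}{\|S\|}.$$

The weights $\lambda_jB_{jj}/\|B\|$ are nonnegative and sum to $\mathrm{CKA}(\Sigma,B)$. It therefore suffices to bound each $g_j$.

Jensen's inequality under the probability measure with density $R_j$ gives $g_j\ge(\mathbb E[R_j\|S\|^2])^{-1/2}$. We have $\mathbb ER_j^2=1+\frac2N$ and $\mathbb ER_j^3=(1+\frac2N)(1+\frac4N)$, while $\mathbb E(\theta_i\cdot\theta_l)^2=\frac1N$ for $i\ne l$. So

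$$\mathbb E[R_j\|S\|^2]=1+\frac{D+1+4\lambda_j^2}{N}+\frac{4\lambda_j^2+4\lambda_j\sqrt D}{N^2}.$$

Since $\lambda_j\le1$, the lower bound in (3) follows.

By (S1), $\|S\|$ is nondecreasing in $R_j$. Chebyshev's inequality, conditional on the other variables, gives $g_j\le\mathbb E\|S\|^{-1}$. It remains to prove

$$\big(\mathbb E\|S\|^{-1}\big)^2\le\frac{N}{N+D-5}.\tag{S2}$$

If $N=1$, then $D\ge5$ and $\|S\|=\sum_j\lambda_jR_j$. Lemma 5 gives $\mathbb E\|S\|^{-1}\le\sqrt D/(D-2)\le(D-4)^{-1/2}$, as required. From now on $N\ge2$.

### A.3 Averaging over the radii

Let $G=\sum_j\lambda_j\theta_j\theta_j^\top$, an $N\times N$ matrix with trace $\sqrt D$. Let $\gamma$ be its largest eigenvalue, and put

$$Y=\|G\|^2=1+2\sum_{i<j}\lambda_i\lambda_j(\theta_i\cdot\theta_j)^2\ \ge\ \max(1,D/N).$$

Pairing the last matrix in (S1) with $G/\|G\|$ gives

$$\|S\|\ge\sum_jw_jR_j,\qquad w_j=\lambda_j\,\theta_j^\top G\theta_j/\sqrt Y .$$

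Here $\sum_j w_j=\sqrt Y$ and $\sum_j w_j^2\le\gamma^2/Y$. Conditional on the directions, Lemma 5 thus applies with $\nu=NY^2/\gamma^2$.

The other $N-1$ eigenvalues of $G$ sum to $\sqrt D-\gamma$, so $Y-\gamma^2\ge(\sqrt D-\gamma)^2/(N-1)$. Therefore

$$\begin{aligned}\nu&\ge N(2Y-\gamma^2)=(N-1)Y+\gamma^2+(N+1)(Y-\gamma^2)\\&\ge(N-1)Y+\gamma^2+\tfrac{N+1}{N-1}(\sqrt D-\gamma)^2\\&\ge(N-1)Y+\tfrac{N+1}{2N}D,\end{aligned}$$

where the last step minimizes over $\gamma$. Define

$$U=(N-1)Y+\tfrac{N+1}{2N}D-3,\qquad u_0=N-4+\tfrac{N+1}{2N}D .$$

Then $\nu-3\ge U\ge u_0$, and $u_0>0$ under our hypotheses. Lemma 5 gives

$$\mathbb E\big[\|S\|^{-1}\mid\theta\big]\le Y^{-1/2}\frac{\nu}{\nu-2},\qquad\text{where}\qquad\Big(\frac\nu{\nu-2}\Big)^2=1+\frac{4(\nu-1)}{(\nu-2)^2}\le1+\frac4{\nu-3}.$$

By Cauchy–Schwarz,

$$\big(\mathbb E\|S\|^{-1}\big)^2\le\mathbb E[1/Y]\,\big(1+4\,\mathbb E[1/U]\big).\tag{S3}$$

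### A.4 Averaging over the directions

The variables $(\theta_i\cdot\theta_j)^2$, $i<j$, are pairwise independent, each with variance $\frac{2(N-1)}{N^2(N+2)}$. Hölder's inequality gives $\sum_j\lambda_j^4\ge1/D$. Hence

$$\mathbb E[NY]=\mu:=N+D-1,\qquad\operatorname{Var}(NY)\le v:=\frac{4(N-1)}{N+2}\Big(1-\frac1D\Big).$$

Note that $\mu\ge5$ and $v\le4$. Any random variable $Z\ge\ell>0$ with mean $m$ satisfies

$$\mathbb E\frac1Z=\frac1m+\frac1{m^2}\mathbb E\frac{(Z-m)^2}{Z}\le\frac1m\Big(1+\frac{\operatorname{Var}Z}{\ell m}\Big)\le\frac1{m-\operatorname{Var}Z/\ell},\tag{S4}$$

where the last step requires a positive denominator. Since $NY\ge\max(N,D)\ge\mu/2$,

$$\mathbb E[1/Y]\le\frac N\mu\Big(1+\frac{2v}{\mu^2}\Big).\tag{S5}$$

To treat $U$, set

$$\eta=\frac{(N-1)^2}{N}-u_0=2+\frac1N-\frac{N+1}{2N}D\le\frac{N+1}{2N}(4-D).$$

We claim that $v\eta\le u_0$. If $D\ge5$, this holds because $\eta<0$. If $N\ge5$, the inequality $(1-1/D)(4-D)\le1$ gives

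$$v\eta\le\frac{2(N^2-1)}{N(N+2)}\le\frac{2N}{N+2}\le N-\frac72\le u_0 .$$

It follows that

$$\frac{\operatorname{Var}U}{u_0}\le\frac vN\cdot\frac{u_0+\eta}{u_0}\le\frac{v+1}N .$$

Also $\mathbb EU=\mu-4+\frac1N+\frac{N-1}{2N}D$. Since $D\ge4(1-1/D)$, the last term is at least $\frac v2+\frac vN$. Thus (S4) gives $\mathbb E[1/U]\le(\mu-4+v/2)^{-1}$.

Finally, $(\mu-4)(\mu+v/2)\le\mu^2$ implies

$$1+\frac{2v}{\mu^2}\le1+\frac{2v}{(\mu-4)(\mu+v/2)}=\frac{\mu\,(\mu-4+v/2)}{(\mu-4)(\mu+v/2)}.$$

Combining these estimates with (S3) and (S5),

$$\big(\mathbb E\|S\|^{-1}\big)^2\le\frac N\mu\Big(1+\frac{2v}{\mu^2}\Big)\frac{\mu+v/2}{\mu-4+v/2}\le\frac N{\mu-4}.$$

This is (S2), and (3) is proved. ∎

## B Optimality of the Constants 5 and 9

**The expansion.** Let $\|\Sigma\|=1$, $H=S_N-\Sigma$ and $h=\langle H,\Sigma\rangle$. Taylor's formula gives

$$\frac{\Sigma+H}{\|\Sigma+H\|}=\Sigma+(H-h\Sigma)+\frac{3h^2-\|H\|^2}{2}\Sigma-hH+O(\|H\|^3).$$

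The remainder bound holds globally because the left side is bounded. Taking expectations and using $\mathbb E\|H\|^3=O(N^{-3/2})$ proves (1). For Gaussian neurons,

$$\mathbb E\xi^2=2\sum_i\lambda_i^4,\qquad\mathbb E\|\Xi\|^2=D+1,\qquad\mathbb E[\xi\,\Xi]=2\Sigma^3,$$

which gives (2).

**Gaussian projection.** Fix $D>1$. Take a diagonal $\Sigma$ with spectrum proportional to $(1,t/m,\dots,t/m)$, with $m$ small eigenvalues. Its participation ratio is $(1+t)^2/(1+t^2/m)$. For large $m$, this equals $D$ at a value $t=t_m$ that tends to $\sqrt D-1$.

After normalization, $\sum_i\lambda_i^4\to1$ and $\lambda_2\to0$ as $m\to\infty$. The numerator in (2) for $j=2$ therefore tends to $5-D$. Given $c<5$, fix $m$ so that it exceeds $c-D$, and take $B=e_2e_2^\top$. Since

$$\sqrt{N/(N+D-c)}=1+\frac{c-D}{2N}+O(N^{-2}),$$

this completes the proof of Theorem 1.

**Subsampling.** Fix a rational $p\in(1/3,1)$. Let $x=e_1$ with probability $p$, and otherwise let $x$ be uniform on $e_2,\dots,e_{m+1}$. Then $D\to p^{-2}$ as $m\to\infty$. Apply (1) to the rescaled neuron $D^{1/4}x$. We have

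$$\mathbb E\|\Xi\|^2=D-1,\qquad\mathbb E\xi^2=D^2\Big(p^3+\frac{(1-p)^3}{m^2}\Big)-1\to\frac1p-1 .$$

On the event $x=e_2$, we have $\xi=D(1-p)/m-1\to-1$. For $B=e_2e_2^\top$, the coefficient of $1/N$ in the relative bias therefore tends to

$$\frac{3(1/p-1)-(p^{-2}-1)}2+1=\frac{3p-1}{2p^2}>0 .$$

Given $D_0<9$, choose $p$ with $p^{-2}>D_0$, then $m$ large, then $N$ large. Independent sampling then strictly overestimates CKA. Now realize these rational proportions in a finite population of size $n$. As $n\to\infty$ with $N$ fixed, sampling without replacement converges to independent sampling, so the strict inequality persists for large $n$. ∎

## C Monotonicity under Subsampling

We prove the first two assertions of Theorem 2. Label the population $x_1,\dots,x_n$. Its Gram matrix has trace 1, so $D\ge9$ means $\|\Sigma\|\le1/3$.

### C.1 Conditioning on one neuron

For the random $N$-subset $I$, put $A_I=\sum_{i\in I}x_ix_i^\top$. Then

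$$\mathbb E\frac{A_I}{\|A_I\|}=\frac1n\sum_{i=1}^ng_i(N)\,x_ix_i^\top,\qquad g_i(N)=\mathbb E\Big[\frac N{\|A_I\|}\,\Big|\,i\in I\Big].$$

Since $x_i^\top Bx_i\ge0$, it suffices to show that $g_i(N+1)\ge g_i(N)$ for $N<n$.

Set $y_0=x_i$, and draw $y_1,\dots,y_N$ without replacement from the other neurons. Define

$$M=N+1,\qquad A=\sum_{m=0}^Ny_my_m^\top,\qquad r=\|A\|,$$

$$b_m=\|A-y_my_m^\top\|,\qquad t_m=\sum_{l\ne m}(y_l\cdot y_m)^2 .$$

Expanding the norms, and bounding quadratic forms by Frobenius norms, gives

$$r^2=b_m^2+2t_m+1=\sum_{l=0}^N(t_l+1),\qquad0\le t_m\le\min(b_m,r-1).\tag{S6}$$

Also $b_m^2\ge N$ and $1<r\le M$. We have $g_i(N+1)-g_i(N)=\mathbb E\Delta$, where

$$\Delta=\frac Mr-\sum_{m=1}^N\frac1{b_m}.$$

### C.2 The case $N\le5$

By (S6) and $t_0\ge0$,

$$\Delta\ge\sum_{m=1}^N\Big(\frac1r+\frac{t_m+1+1/N}{r^3}-\frac1{b_m}\Big).$$

The summands have equal means, so consider $m=N$. With $b=b_N$, $t=t_N$ and $d=r-b$, this summand equals

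$$\frac{1+2/N-\phi}{2r^3},\qquad\phi=3d^2+\frac{2d^3}b .\tag{S7}$$

Condition on the neurons drawn before $y_N$. This fixes $C=A-y_Ny_N^\top$ and $b=\|C\|$.

As a function of $t\in[0,b]$, $\phi$ has derivative $6d/b$, so it is increasing and convex. At $t=b$ it equals $3+2/b$. At $t=0$ we have $2bd+d^2=1$, so

$$\phi\le3\Big(d+\frac{d^2}{2b}\Big)^2=\frac3{4b^2}.$$

Since $b\ge\sqrt N\ge N/3$, the conditional mean of $t$ is

$$\frac{\langle C,n\Sigma-C\rangle}{n-N}\le\frac{b\,(n/3-b)}{n-N}\le\frac b3 .\tag{S8}$$

Bounding $\phi$ by its chord, the conditional mean of $\phi$ is at most

$$1+\frac2{3b}+\frac1{2b^2}\le1+\frac2{3\sqrt N}+\frac1{2N}\le1+\frac2N,$$

where we used $\sqrt N\le9/4$. So the numerator in (S7) has nonnegative conditional mean. Both this numerator and $r^{-3}$ decrease in $t$, and Chebyshev's inequality gives $\mathbb E\Delta\ge0$.

### C.3 The case $N\ge6$

We first show that

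$$\frac1{b_m}\le\frac1r+\frac{(r-1)+(2r-1)t_m}{2r^2(r-1)^2}.\tag{S9}$$

For fixed $r$, the left side is $(r^2-1-2t_m)^{-1/2}$, which is convex on $0\le t_m\le r-1$. It is enough to check the endpoints. Equality holds at $t_m=r-1$. At $t_m=0$,

$$(r^2-1)^{-1/2}\le\frac1r+\frac1{2r(r^2-1)}\le\frac1r+\frac1{2r^2(r-1)}.$$

Summing (S9) and using $\sum_{m\ge1}t_m=r^2-M-t_0$ gives $\Delta\ge F(r,t_0)$, where

$$F(r,t)=\alpha(r)\Big[M+3-3r-\frac1r+\Big(2-\frac1r\Big)t\Big],\qquad\alpha(r)=\frac1{2r(r-1)^2}.$$

Define $\rho>0$ by $\rho^2=M+N(N-1)/9$, or equivalently $9\rho^2+7=(M+3)^2$. The squared inner products over all ordered pairs of distinct neurons sum to $n^2\|\Sigma\|^2-n$. Hence

$$\mathbb E(y_1\cdot y_2)^2\le\frac{n^2/9-n}{(n-1)(n-2)}\le\frac19.\tag{S10}$$

It follows that $\mathbb E[r^2-2t_0]=M+N(N-1)\,\mathbb E(y_1\cdot y_2)^2\le\rho^2$. So $\mathbb E\Delta\ge0$ will follow from the deterministic inequality

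$$F(r,t)\ge\kappa\,(\rho^2-r^2+2t),\qquad\kappa=\frac{9\,\alpha(\rho)}{2(M+3)},\tag{S11}$$

for $1<r\le M$ and $0\le t\le r-1$. Both sides are affine in $t$.

*The endpoint $t=0$.* We have $3r+1/r\le\sqrt{9r^2+7}$. The quantity $M+3-\sqrt{9r^2+7}$ has the sign of $\rho-r$, and $\alpha$ is decreasing. Hence

$$F(r,0)\ge\alpha(\rho)\big(M+3-\sqrt{9r^2+7}\big)\ge\kappa(\rho^2-r^2),$$

where the last step is the tangent-line bound for the square root.

*The range $r\le\rho$.* The slope of $F$ in $t$ is at least $\alpha(\rho)\ge2\kappa$, so (S11) follows from the case $t=0$.

*The range $r>\rho$.* It remains to check the endpoint $t=\beta:=r-1$. With $\sigma=\sqrt{\rho^2-1}=\sqrt{N(N+8)}/3$, the required inequality reads

$$N-\beta\ge2\kappa\,(\beta+1)\,\beta^2(\sigma^2-\beta^2).\tag{S12}$$

The left side is nonnegative, so we may assume $\rho-1<\beta<\sigma$. Since $\rho>3$, we have $(\rho-1)^2\ge\sigma^2/2$. The function $\beta^2(\sigma^2-\beta^2)$ therefore decreases on this interval and is at most $2(\rho-1)^3$. Using $\beta<\rho$ and $M+3\ge3\rho$, the right side of (S12) is at most

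$$\frac{9(\rho^2-1)}{(M+3)\rho}\le3(1-\rho^{-2}).$$

The left side exceeds $N-\sigma$. For $N\ge7$, we have $N-\sigma\ge N-(N+4)/3>3$. For $N=6$, we have $N-\sigma=6-\sqrt{84}/3>2.9$, while $3(1-\rho^{-2})=84/31<2.8$. This proves (S11).

### C.4 Independent draws

For independent draws, condition on the first neuron $y_0$ in the same way. The sampling scheme entered only through exchangeability, (S8) and (S10). The last two become $\langle C,\Sigma\rangle\le b/3$ and $\mathbb E(y_1\cdot y_2)^2=\|\Sigma\|^2\le1/9$, so the proof is unchanged. Convergence follows from the law of large numbers and the boundedness of CKA. ∎

## D Procrustes Similarity

Let $v_i$ be an orthonormal eigenbasis of $B^{1/2}\Sigma B^{1/2}$, and put $c_i=B^{1/2}v_i$. Concavity of the square root gives

$$\operatorname{Tr}(B^{1/2}SB^{1/2})^{1/2}\le\sum_i\sqrt{c_i^\top Sc_i},$$

with equality at $S=\Sigma$. It therefore suffices to show, for every vector $c$, that

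$$\mathbb E\sqrt{\frac{c^\top S_Nc}{\operatorname{Tr}S_N}}\le\sqrt{\frac{c^\top\Sigma c}{\operatorname{Tr}\Sigma}}.\tag{S13}$$

For unit-norm neurons both traces equal 1, and (S13) is Jensen's inequality.

**Gaussian projection.** Put $m_a=\mathbb E\chi_a=\sqrt2\,\Gamma(\frac{a+1}2)/\Gamma(\frac a2)$. Then $m_am_{a+1}=a$ and $\mathbb E\chi_a^{-1}=1/m_{a-1}$.

Reweighting by $e^{-t\operatorname{Tr}S_N}$ leaves the neurons independent and Gaussian, with covariance $\Sigma(I+2t\Sigma/N)^{-1}\preceq\Sigma$. Hence

$$\mathbb E\Big[\sqrt{c^\top S_Nc}\;e^{-t\operatorname{Tr}S_N}\Big]\le\frac{m_N}{\sqrt N}\sqrt{c^\top\Sigma c}\;\mathbb Ee^{-t\operatorname{Tr}S_N}.$$

Integrate against $dt/\sqrt{\pi t}$ and apply Lemma 5 to $\operatorname{Tr}S_N=\sum_j\lambda_jR_j$. For any $1<\nu\le ND$, the left side of (S13) is at most the right side times

$$K=\frac{m_N}{\sqrt N}\cdot\frac{\sqrt\nu}{m_{\nu-1}}.$$

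For $N=1$, take $\nu=4$. Then $K=2m_1/m_3=1$.

For $N\ge2$, take $\nu=3N+\frac32$ and use the classical bound $m_a^2\ge a-\frac12$. To verify it for $a>\frac12$, note that $m_{a+2}=\frac{a+1}am_a$ and $(a+1)^2(a-\frac12)\le a^2(a+\frac32)$. So $m_a^2/(a-\frac12)$ decreases along $a\mapsto a+2$, and its limit is 1. The bound gives

$$K^2=\frac N{m_{N+1}^2}\cdot\frac\nu{m_{\nu-1}^2}\le\frac N{N+1/2}\cdot\frac\nu{\nu-3/2}=1 .$$

**Optimality.** Take $N=1$, $\Sigma=\operatorname{diag}(1,1,1,u,\varepsilon)$ with $0<u<1$, and $B=e_5e_5^\top$. By Fatou's lemma, the ratio of expected to population NBS has limit inferior, as $\varepsilon\to0$, at least

$$m_1\,\mathbb E\Big(\sum_{j\le4}w_jz_j^2\Big)^{-1/2},\qquad w=\frac{(1,1,1,u)}{3+u},$$

where the $z_j$ are independent standard Gaussians. This expression is symmetric and strictly convex in $w$. It therefore exceeds its value at equal weights, which is $2m_1/m_3=1$. Taking $u$ close to 1 and then $\varepsilon$ small gives overestimation with $D$ arbitrarily close to 4. This proves Theorem 3. ∎

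## E Measures without Sampling Bias

Let $\mathcal K$ be the compact set of positive semidefinite matrices of trace 1. We extend functions on $\mathcal K$ by scale invariance. For a continuous even function $h$ on the unit sphere, define

$$(\mathcal Ph)(\Sigma)=\mathbb E\,h(x/|x|),\qquad x\sim\mathcal N(0,\Sigma).$$

Writing $x=\Sigma^{1/2}z$ and using dominated convergence shows that $\mathcal Ph$ is continuous on $\mathcal K$.

Let $X$ be the $P\times N$ matrix of sampled neurons, and let $g\sim\mathcal N(0,I_N)$ be independent of it. Given $X$, the vector $Xg$ is Gaussian with covariance $NS_N$. Given $g$, it is Gaussian with covariance $|g|^2\Sigma$. Computing $\mathbb Eh(Xg/|Xg|)$ in both ways gives

$$\mathbb E\,(\mathcal Ph)(S_N)=(\mathcal Ph)(\Sigma)\qquad\text{for every }N.\tag{S14}$$

Thus statement 3 of Theorem 4 implies statement 2, which implies statement 1.

Conversely, suppose $u$ is continuous on $\mathcal K$ and, for some $N$, satisfies $\mathbb Eu(S_N)=u(\Sigma)$ for all $\Sigma$. Put $h(x)=u(xx^\top)$ and $w=u-\mathcal Ph$. By (S14), $w$ has the same mean-value property, and it vanishes on matrices of rank one.

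Let $\Sigma$ maximize $w$ on $\mathcal K$. The mean-value property forces $w(S_N)=\max w$ almost surely. The support of $X$ consists of all matrices with columns in the range of $\Sigma$, and so it contains matrices of rank one. By continuity, $\max w=0$. The same argument applies to $-w$, and hence $u=\mathcal Ph$.

Under statement 1, apply this to each argument of $f$ in turn. We obtain $f(\Sigma,B)=\mathbb Ef(xx^\top,yy^\top)$. By scale and orthogonal invariance, $f(xx^\top,yy^\top)$ is a continuous function of $(x\cdot y)^2/(|x|^2|y|^2)$. This is statement 3. ∎
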